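\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eqd}{\overset{d}{=}}

\title{A Binary Instrument Identifies Nonseparable Models\\ with $r$ Indices and $2r+1$ Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instruments often take only a few values, while the treatment is a continuous vector. Holovchak, Saengkyongam, Meinshausen and Shen give sufficient conditions for identifying the interventional distribution in this situation when the outcome has the pre-additive form $Y=h(\beta^\top X+\eta)$. We remove both the additivity and the restriction to one index. Our outcome model is $Y=h(BX,\eta)$, where $B\in\R^{r\times d}$ is unknown and $h$ is an unknown continuous function, strictly increasing in $\eta$. For index spaces that involve sufficiently many treatments, we give a necessary and sufficient condition for identifiability. It implies that, outside an explicit family of first stages, one binary instrument identifies the interventional distribution for almost every $B$ as soon as $d\ge 2r+1$. This threshold is sharp for every $r$. No large support or crossing condition is imposed, and the result covers designs in which the unrestricted monotone model is provably unidentified. For the pre-additive model itself, we replace the known sufficient conditions by a necessary and sufficient one that requires no smoothness.
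\end{abstract}

\section{Introduction}

A randomised intervention often changes many quantities at once. A cash transfer alters every category of household spending, and a gene perturbation alters the expression of many genes. Such an intervention is a natural instrument $Z$ for the effect of these quantities $X\in\R^d$ on an outcome $Y$. It may, however, have only two levels. We ask when it nevertheless determines the law of $Y$ under $\mathrm{do}(X:=x)$ in the presence of hidden confounding.

Holovchak et al.\ \cite{HSMS} give two answers in their work on the distributional instrumental variable (DIV) method. Their Theorem~1 allows a general outcome function, but requires a common support condition that a binary instrument cannot meet. Their Theorems~2 and~3 dispense with that condition for the pre-additive noise model $Y=h(\beta^\top X+\eta)$. This model is narrow: after one transformation of the outcome, the causal effect is linear and is the same for every unit.

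We show that identifiability extends to the much larger class
\[
Y=h(BX,\eta),\qquad B\in\R^{r\times d},
\]
where the indices may interact with each other and with the confounded noise. The first stage divides the treatments into \emph{blocks}, which can be read off the law of $X\mid Z$ and are typically single treatments. If every nonzero combination of the indices involves at least $r+2$ blocks, Theorem~\ref{thm:main} determines exactly when the interventional distribution is identifiable. For $B$ in general position this gives the threshold $d\ge2r+1$, which cannot be lowered (Theorem~\ref{thm:threshold}). Thus, for a fixed number of indices, having more endogenous treatments helps, contrary to what the classical order condition suggests.

The reason is as follows. The discrepancy between two models that fit the same data is a function of $x$ that the instrument leaves invariant. If both models have $r$ indices, this function depends on at most $2r$ linear combinations of $x$. We prove that a continuous invariant function can depend only on combinations formed within blocks. A simple dimension count then leaves almost no room for a discrepancy.

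Section~\ref{sec:related} discusses earlier work and collects two tools. Section~\ref{sec:setting} introduces the model and a motivating example. The results are stated in Section~\ref{sec:ident} and proved in the appendices.

\section{Related Work and Preliminaries}\label{sec:related}

\subsection{Related work}

Imbens and Newey \cite{IN} identify nonseparable models by conditioning on the first-stage rank, under common support. Torgovitsky \cite{T} and D'Haultf\oe uille and F\'evrier \cite{DF} showed that small support can suffice if the outcome is strictly increasing in a scalar noise. For a binary instrument, they iterate the map between the two conditional quantile functions of $X$ until it converges to a point where the distribution functions meet. With more instrument values, \cite{DF} also exploits the group generated by these maps. Both papers treat vector $X$ in their supplements. Gunsilius \cite{G} extends the iteration to cyclically monotone first stages, under shape, support and intersection conditions. When the distribution functions do not meet, Ishihara \cite{I} obtains bounds under shape restrictions.

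Our Lemma~\ref{lem:compare}, which reduces identifiability to a question about invariant functions, is a version of the reduction in \cite{T,DF}. We then depart from those papers. Their results, and those of \cite{G}, identify an outcome function with unrestricted dependence on $x$. They therefore cannot apply to a design such as Example~\ref{ex:fail}, where that function is unidentified. Theorem~\ref{thm:main} does apply there.

Other approaches to small support use control regressions that are linear in known functions \cite{NS}, variation in additional covariates \cite{CE}, or copula restrictions \cite{CFHW}. Cherodian and Tchuente \cite{CT} exploit distributional first-stage variation for a scalar treatment. The index model $h(BX,\eta)$ with exogenous $X$ is that of Li \cite{Li}. In the pre-additive case, our translation equation and its periodic solutions are of the kind used by Ridder \cite{R} for exogenous transformation models, and an irrationality condition related to our (L) appears in \cite{DF}. The proof of our key lemma uses Lie's classification of finite-dimensional Lie algebras of vector fields on the line (see \cite{O}); we include the short argument that we need.

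\subsection{Vector fields that preserve a function}

Let $H$ be a continuous real function on an open set $Q\subseteq\R^d$. A smooth vector field $\xi$ on $Q$ \emph{preserves} $H$ if $H$ is constant on its integral curves. We use two standard facts.
\begin{itemize}
\item[(F1)] $\xi$ preserves $H$ if and only if $\xi\cdot\nabla H=0$ in the sense of distributions. Hence the fields that preserve $H$ form a Lie algebra. (For `if', straighten $\xi$ near any point where it is nonzero. For `only if', change variables in $\int H(\varphi_t(x))\theta(x)\,dx$ and differentiate at $t=0$, where $\varphi$ is the flow and $\theta$ a test function.)
\item[(F2)] (Nagumo \cite{N}; Brezis \cite{B}.) Let $C$ be relatively closed in $Q$. If $\operatorname{dist}(x+t\xi(x),C)=o(|t|)$ as $t\to0$ for every $x\in C$, then every integral curve of $\xi$ that meets $C$ is contained in $C$.
\end{itemize}

\subsection{Notation}

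The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$. We write $\Gamma$ for the group of increasing homeomorphisms of $\R$, and denote composition by juxtaposition. A map $x\mapsto\gamma_x\in\Gamma$ is called continuous if $(x,e)\mapsto\gamma_x(e)$ is.

For a map $H$ from an open set $\cX\subseteq\R^d$ to any set, let $L(H)$ consist of all $k\in\R^d$ such that $t\mapsto H(x+tk)$ is constant near $t=0$ for every $x\in\cX$. Equivalently, $H$ is constant on every segment in $\cX$ with direction $k$. The set $L(H)$ is a linear subspace, and we call $L(H)^\perp$ the \emph{index space} of $H$.

\section{Setting and motivating theory}\label{sec:setting}

\subsection{SCM and estimand}

As in \cite{HSMS}, consider the structural causal model
\begin{equation}\label{eq:scm}
X_j:=g_j(Z,V_j),\quad j=1,\dots,d,\qquad Y:=f(X,\eta),
\end{equation}
where $Z\in\R^q$ is independent of $(V,\eta)$. The components of $(V,\eta)$ may be dependent. Each $V_j$ is normalised to be standard Gaussian. We take $Y$ and $\eta$ to be scalar until Section~\ref{sec:multi}. Put $\cZ=\supp(Z)$, $g(z,v)=(g_j(z,v_j))_{j\le d}$ and $f_x=f(x,\cdot)$. The regularity conditions are the following.
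\begin{itemize}
\item[(M1)] Each $g_j$ is continuous on $\cZ\times\R$, and each $g_j(z,\cdot)$ is $C^1$ with positive derivative. The interior $\cV$ of $\supp(V)$ is connected and has probability one. The union $\cX$ of the open sets $\cX_z=g(z,\cV)$, $z\in\cZ$, is connected.
\item[(M2)] The function $f$ is continuous on $\cX\times\R$ and each $f_x$ is strictly increasing. The limits $f_x(\pm\infty)\in[-\infty,\infty]$ are continuous in $x$.
\item[(M3)] For almost every $v$, the distribution function $G_v$ of $\eta$ given $V=v$ is continuous and strictly increasing on $\R$.
\end{itemize}
The sets $\cX_z$ need not be rectangular, and they may be bounded and vary with $z$.

Let $L(f)$ and $W=L(f)^\perp$ refer to the map $x\mapsto f_x$. We denote by $\cM_r$ the class of models satisfying (M1)--(M3) with $\dim W\le r$. Among models satisfying (M1)--(M3), it contains all those with $f(x,e)=h(Bx,e)$ and $B\in\R^{r\times d}$. The pre-additive ones lie in $\cM_1$, and $\cM_d$ is the unrestricted monotone class.

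The estimand $P_Y^{\mathrm{do}(X:=x)}$ is the law of $f(x,\eta)$. For a given model, it is \emph{identifiable in $\cM_r$} if every model in $\cM_r$ with the same law of $(Z,X,Y)$ has the same $P_Y^{\mathrm{do}(X:=x)}$ for all $x\in\cX$.

\subsection{Identifiability}

Monotonicity alone is not enough, even if the instrument changes the scale of every treatment.

\begin{example}[Failure in the unrestricted class]\label{ex:fail}
Let $d\ge2$, $Z\in\{0,1\}$, $V\sim N(0,I_d)$ and $X_j=\lambda_j^ZV_j$, where $(\lambda_1,\lambda_2,\dots)=(2,\frac12,3,\frac13,\dots)$. Define a symmetric matrix $S$ by
\[
x^\top Sx=\sum_{i\le d/2}x_{2i-1}x_{2i}.
\]
Then $X^\top SX=V^\top SV$. For any outcome model satisfying (M2) and (M3), the choice $\tilde f(x,e)=f(x,e-x^\top Sx)$ and $\tilde\eta=\eta+V^\top SV$ gives the same data. The two interventional distributions agree at $x$ only if $\tilde\eta-x^\top Sx\eqd\eta$, which holds for at most one value of $x^\top Sx$. So no model with this first stage is identifiable in $\cM_d$.
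\end{example}

A single index restores identifiability in the same design, without any additivity.

\begin{proposition}\label{prop:single}
Take the first stage of Example~\ref{ex:fail}, and let $Y=h(\beta^\top X,\eta)$ satisfy \textup{(M2)} and \textup{(M3)}. Suppose that $h$ is not constant in its first argument and that $\beta$ has at least three nonzero entries. Then the interventional distribution is identifiable in $\cM_1$.
\end{proposition}

\section{Identifiability}\label{sec:ident}

We treat the index class first and the pre-additive class second. Table~\ref{tab} compares the results with those of \cite{HSMS}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Outcome model & Instrument & Condition & Result\\
\midrule
General & Large support & Sufficient & \cite[Thm.~1]{HSMS}\\
Pre-additive & Continuous or discrete & Sufficient & \cite[Thms.~2, 3]{HSMS}\\
Nonseparable, $r$ indices & Any, including binary & Exact, given (S) & Theorem~\ref{thm:main}\\
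Pre-additive & Any, including binary & Exact & Theorem~\ref{thm:pre}\\
\bottomrule
\end{tabular}
\caption{Identifiability results. `Exact' means necessary and sufficient.}\label{tab}
\end{table}

\subsection{Nonseparable index model class}

For $z,z'\in\cZ$, the \emph{quantile map} $T_j^{z,z'}=g_j(z',\cdot)\circ g_j(z,\cdot)^{-1}$ sends each quantile of $X_j\mid Z=z$ to the same quantile of $X_j\mid Z=z'$. These observable maps define a partition of $\{1,\dots,d\}$ into \emph{blocks}.
\begin{itemize}
\item \emph{Full support: $\cX_z=\R^d$ for all $z$.} Two distinct treatments $i,j$ share a block if and only if, for all $z,z'$, the maps $T_i^{z,z'}$ and $T_j^{z,z'}$ are affine and have the same slope.
\item \emph{Other supports.} Call treatment $j$ \emph{free} if, for some $z,z'$, there is no open interval on which $u=1/(T_j^{z,z'})'$ solves $u'''=\kappa u'$ with a constant $\kappa\in\R$. Each free treatment is a block, and the remaining treatments, if any, form one block.
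\end{itemize}
With full support, therefore, two treatments are grouped only if the instrument acts on them through shifts and a common scale factor. For other supports, the excluded functions $u$ are the quadratic polynomials and the functions $c_0+c_1e^{\omega t}+c_2e^{-\omega t}$ and $c_0+c_1\cos\omega t+c_2\sin\omega t$.

Let $Z'$ be a copy of $Z$ independent of $(Z,V)$, and put $\Delta=g(Z',V)-g(Z,V)$. We consider a spread condition and a rank condition.
\begin{itemize}
\item[(S)] $\dim W=r\ge1$, and every nonzero $w\in W$ has nonzero entries in at least $r+2$ blocks.
\item[(R)] If $b\in\R^d$ and $b^\top\Delta=0$ almost surely, then $b=0$.
\end{itemize}
Finally, $a\in\R^d$ is an \emph{additive direction} of $f$ if there is a nontrivial continuous homomorphism $t\mapsto\psi_t$ from $\R$ to $\Gamma$ such that
\[
f(x+ta,e)=f(x,\psi_t(e))\quad\text{for all $e$, whenever }[x,x+ta]\subseteq\cX.
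\]
Moving the treatment along $a$ is then the same as transforming the noise. Pre-additive models with $\beta\ne0$ have such a direction. The model $f(x,e)=m(\beta^\top x)+e$ on $\cX=\R^d$ has none unless $m$ is affine.

\begin{theorem}\label{thm:main}
Consider a model in $\cM_r$ that satisfies \textup{(S)}. Its interventional distribution is identifiable in $\cM_r$ if and only if \textup{(R)} holds or $f$ has no additive direction.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Condition (S) is imposed on the true model only. The theorem rests on the following description of the competing models.

\begin{proposition}\label{prop:structure}
Consider a model in $\cM_r$ that satisfies \textup{(S)}. Let a second model in $\cM_r$, marked by tildes, induce the same law of $(Z,X,Y)$. Then:
\begin{itemize}
\item[(a)] $\tilde g=g$ and $\dim\tilde W=r$;
\item[(b)] there are $\phi\in\Gamma$ and a continuous homomorphism $\chi:\R^d\to\Gamma$ such that $f_x=\tilde f_x\,\phi\,\chi(x)$ for all $x\in\cX$, and $\chi(\Delta)=\id$ almost surely;
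\item[(c)] if $\chi$ is nontrivial, then \textup{(R)} fails and $f$ has an additive direction.
\end{itemize}
\end{proposition}

The next result gives the number of treatments required. `Almost every' refers to the uniform distribution on $r$-dimensional subspaces of $\R^d$.

\begin{theorem}\label{thm:threshold}
Let $r\ge1$ and $d\ge\max(r,2)$.
\begin{itemize}
\item[(a)] Let $d\ge2r+1$. Suppose that each block is a single treatment and that each $g_j$ depends on $z$. Let $W$ be the row space of an $r\times d$ matrix with no vanishing $r\times r$ minor, as is true of almost every $W$. Then every model in $\cM_r$ with this first stage and index space $W$ has an interventional distribution that is identifiable in $\cM_r$.
\item[(b)] Let $d\le2r$, and take the first stage of Example~\ref{ex:fail}, which satisfies the first-stage conditions in \textup{(a)}. For almost every $W$, there is a model in $\cM_r$ with index space $W$ whose interventional distribution is not identifiable in $\cM_r$.
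\end{itemize}
Moreover, for every $r$, Theorem~\ref{thm:main} becomes false if $r+2$ is replaced by $r+1$ in \textup{(S)}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item \emph{No crossing is needed.} Let $\cV=\R^d$, $g_j(0,v)=v$ and $g_j(1,v)=v+2+\tanh v$. The instrument raises every treatment for every unit, so the conditional distribution functions never meet. Theorem~\ref{thm:threshold}(a) still applies.
\item \emph{Some treatments may be unaffected by the instrument.} Let $Y=m(\beta^\top X)+\eta$ with $m$ continuous and not affine, and assume full support. Suppose that $Z$ acts non-affinely on $X_1$ and $X_2$ and does not act on $X_3,\dots,X_d$. There are three blocks. If $\beta$ involves all three, the joint effect of all $d$ treatments is identifiable in $\cM_1$, although (R) fails.
\item \emph{The role of $r$.} By Proposition~\ref{prop:structure}(a), $r$ is the smallest number of indices compatible with the data. The bound on the number of indices remains an assumption, as Example~\ref{ex:fail} shows. Together with monotonicity in $\eta$, it is what we assume in place of the common support condition of \cite[Theorem~1]{HSMS}.
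\end{enumerate}
\end{remarks}

\subsection{Pre-additive noise model class}

If the competing models are also pre-additive, condition (S) and the smoothness assumptions can be dropped. Let $\cM^{\mathrm{pre}}$ consist of the models \eqref{eq:scm} in which $g$ is measurable, each $g_j(z,\cdot)$ is strictly increasing, (M3) holds, and
\[
f(x,e)=h(\beta^\top x+e),\qquad \beta\ne0,\quad h:\R\to\R\text{ strictly increasing}.
\]
Identifiability in this class refers to all $x\in\supp(X)$. Besides (R), we need a non-lattice condition.
\begin{itemize}
\item[(L)] There is no $p>0$ such that $\beta^\top\Delta\in p\mathbb Z$ almost surely.
\end{itemize}

\begin{theorem}\label{thm:pre}
Consider a model in $\cM^{\mathrm{pre}}$ for which $X$ gives probability zero to every affine hyperplane. Its interventional distribution is identifiable in $\cM^{\mathrm{pre}}$ if and only if \textup{(R)} and \textup{(L)} hold. In that case it is determined at every $x\in\R^d$.
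\end{theorem}
\begin{proof}See Appendix~\ref{app:pre}.\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item \emph{Comparison with \cite{HSMS}.} Their condition (C4) or (D4) requires a quantile map of $X_1$ not to be a translation, with $\beta_1=1$. Under (M1), this gives (L) and forces $b_1=0$ in (R). Their Jacobian condition (C5) or (D5) then forces $b_2=\dots=b_d=0$. Theorem~\ref{thm:pre} also covers cases that they exclude. One is the linear first stage $X=MZ+V$, where $M$ has rank $d$ and $Z$ has a density with arbitrarily small support.
\item \emph{Assumption \textup{(M3)}.} This is not listed in \cite{HSMS}, but some condition of this kind is needed there too. Let $Z\in\{0,1\}$, let $\varepsilon_1,\varepsilon_2$ be independent and uniform on $(0,1)$, and put $X=(1+Z)\varepsilon_1$, $\eta=\varepsilon_2-\varepsilon_1$ and $Y=h(X+\eta)$. Their (D1)--(D4) hold. The data involve $h$ only on $(0,2)$, whereas an intervention at $x\in(0,1)$ also involves $h$ on $(x-1,0)$.
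\end{enumerate}
\end{remarks}

\subsection{Multivariate outcomes and the DIV solution}\label{sec:multi}

Whenever Theorem~\ref{thm:main} or~\ref{thm:pre} gives identifiability, its proof gives $f_x=\tilde f_x\phi$ with $\phi\in\Gamma$ independent of $x$. Suppose that $Y_k=f_k(X,\eta_k)$ and that this conclusion holds for each $k$, with map $\phi_k$. The vector $(\tilde f_{k,X}^{-1}(Y_k))_k$ equals $(\tilde\eta_k)_k$ in the competing model and $(\phi_k(\eta_k))_k$ in the true one. These two vectors therefore have the same law, and so do $(\tilde f_k(x,\tilde\eta_k))_k$ and $(f_k(x,\eta_k))_k$. The joint interventional distribution is thus identifiable as well.

Under correct specification and finite first moments, a population minimiser of the DIV energy loss reproduces the law of $(X,Y)\mid Z$ \cite[Proposition~3]{HSMS}. In the identifiable cases above, minimising over $\cM_r$ or $\cM^{\mathrm{pre}}$ therefore returns the true interventional distribution.

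\section{Conclusion and future work}

Pre-additive noise is not needed for a binary instrument to identify the effect of many treatments. A monotone outcome function with $r$ indices suffices if the indices are spread over enough treatments, and the threshold for index spaces in general position is $d=2r+1$.

This threshold is sharp as a guarantee over all the first stages in Theorem~\ref{thm:threshold}(a). Particular first stages may allow fewer treatments, and we have not classified them. Our results also concern the population only. Rates of estimation in $\cM_r$ would require a quantitative version of Lemma~\ref{lem:split} below.

\appendix

\section{Proofs for the index model class}

Call a map $H$ on $\cX$ \emph{invariant} if, for each $v\in\cV$, the value $H(g(z,v))$ is the same for all $z\in\cZ$.

\subsection{Comparing two models}

\begin{lemma}\label{lem:compare}
Let two models satisfy \textup{(M1)--(M3)} and induce the same law of $(Z,X,Y)$. Then $\tilde g=g$ and $\tilde V\eqd V$. The formula $\Phi_x=\tilde f_x^{-1}f_x$ defines a continuous invariant map $\Phi:\cX\to\Gamma$. The interventional distributions agree at all $x\in\cX$ if and only if $\Phi$ is constant.
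\end{lemma}

\begin{proof}
For almost every $z$, the function $g_j(z,\cdot)$ is the quantile function of $X_j\mid Z=z$ composed with the Gaussian distribution function. By continuity, $\tilde g=g$. Hence the first-stage noise is the same function of $(Z,X)$ in both models, and they induce the same law of $(Z,V,Y)$.

Since $Z$ is independent of the noise, comparing the conditional quantile functions of $Y$ gives
\begin{equation}\label{eq:quant}
f_{g(z,v)}\,G_v^{-1}=\tilde f_{g(z,v)}\,\tilde G_v^{-1}\qquad\text{for $P_Z\otimes P_V$-almost every }(z,v).
\end{equation}
Such pairs are dense in $\cZ\times\cV$. So $f_x$ and $\tilde f_x$ have the same range for a dense set of $x$, and by (M2) for all $x\in\cX$. Thus $\Phi_x\in\Gamma$. The inequality $\Phi_x(e)>c$ is equivalent to $f(x,e)>\tilde f(x,c)$, and likewise with $<$, so $\Phi$ is continuous. By \eqref{eq:quant}, $\Phi_{g(z,v)}=\tilde G_v^{-1}G_v=\Phi_{g(z',v)}$ for almost every $(z,z',v)$. Continuity gives invariance.

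Let $G$ and $\tilde G$ be the marginal distribution functions of $\eta$ and $\tilde\eta$. Both are continuous and strictly increasing. The interventional distributions agree at $x$ exactly when $f_xG^{-1}=\tilde f_x\tilde G^{-1}$, that is, when $\Phi_x=\tilde G^{-1}G$. Agreement everywhere therefore makes $\Phi$ constant. Conversely, if $\Phi\equiv\phi$, then $G_v=\tilde G_v\phi$ for almost every $v$. Integrating over $v$ gives $\phi=\tilde G^{-1}G$.
\end{proof}

\subsection{Invariant functions split along the blocks}

\begin{lemma}\label{lem:split}
Assume \textup{(M1)}, and let $H:\cX\to\R$ be continuous and invariant. If $k\in L(H)$, then the coordinate projection of $k$ onto each block belongs to $L(H)$.
\end{lemma}

\begin{proof}
Fix $z,z'\in\cZ$, and write $T_j=T_j^{z,z'}$ and $u_j=1/T_j'$. The map $T(x)=(T_j(x_j))_j$ is a $C^1$ diffeomorphism from $\cX_z$ onto $\cX_{z'}$, and $H\circ T=H$ on $\cX_z$. Step~I constructs vector fields that preserve $H$. Step~II shows that they force a differential equation on $u_j$ if $k_j\ne0$ and $H$ depends on $x_j$. Steps~III and~IV conclude for the two kinds of support.

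\medskip\noindent\emph{Step I.}
Let $x^0\in\cX_z$, and choose $\epsilon\in(0,\infty]$ with $x^0+sk\in\cX_z$ for $|s|<\epsilon$. For $\rho\in C_c^\infty(-\epsilon,\epsilon)$, let $Q$ be an open neighbourhood of $x^0$ in $\cX_z$ such that $[x,x+sk]\subseteq\cX_z$ for all $x\in Q$ and $s\in\supp\rho$. Define a field $\xi^\rho$ on $Q$ by
\begin{equation}\label{eq:field}
\xi_j^\rho(x_j)=k_j\int\rho(s)\,u_j(x_j+sk_j)\,ds .
\end{equation}
Each component is zero or a convolution with a test function, so $\xi^\rho$ is smooth. We claim that it preserves $H$.

For $x\in Q$ and $s\in\supp\rho$, consider
\[
\sigma_t^s(y)=T^{-1}\big(T(y+sk)+tk\big)-sk .
\]
For $(t,y)$ near $(0,x)$ this is well defined and $C^1$, and $\sigma_0^s(y)=y$. It is composed of $T$, $T^{-1}$ and moves along segments in $\cX$ with direction $k$. Hence $H(\sigma_t^s(y))=H(y)$. Its $t$-derivative at $(0,x)$ is $\zeta(s)=(k_ju_j(x_j+sk_j))_j$.

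The vector $\xi^\rho(x)=\int\rho(s)\zeta(s)\,ds$ lies in the span of the vectors $\zeta(s)$, $s\in\supp\rho$. Write it as a finite sum $\sum_{l\le n}c_l\zeta(s_l)$. Then
\[
t\mapsto\sigma^{s_1}_{c_1t}\circ\dots\circ\sigma^{s_n}_{c_nt}(x)
\]
is a $C^1$ curve in the level set of $H$ through $x$, with velocity $\xi^\rho(x)$ at $t=0$. The claim follows from (F2), applied to each level set.

\medskip\noindent\emph{Step II.}
Suppose that $k_j\ne0$ and that $t\mapsto H(x^0+t\mathbf e_j)$ is constant on no neighbourhood of $0$. We show that, for some $\kappa\in\R$,
\begin{equation}\label{eq:ode}
u_j'''=\kappa u_j'\quad\text{on }\{x_j^0+sk_j:|s|<\epsilon\}.
\end{equation}

Let $\mathfrak g$ be the set of germs at $x^0$ of smooth fields of the form $\xi(x)=(\xi_i(x_i))_i$ that preserve $H$. By (F1), it is a Lie algebra with bracket $[\xi,\zeta]_i=\xi_i\zeta_i'-\xi_i'\zeta_i$. It contains the constant field $k$. Its $j$th components thus form a Lie algebra $\mathfrak a$ of germs at $x_j^0$, and $1\in\mathfrak a$.

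We first show that $\mathfrak a$ has finite dimension. Let $E$ be the set of points at which $t\mapsto H(x^0+t\mathbf e_j)$ is not locally constant. The point $0\in E$ is not isolated in $E$. Otherwise the function would be constant on each side of $0$, and by continuity constant near $0$.

The subspace $\mathfrak h=\{\xi\in\mathfrak g:\xi_i(x_i^0)=0\text{ for all }i\ne j\}$ has codimension at most $d-1$. A field $\xi\in\mathfrak h$ is parallel to $\mathbf e_j$ on the line $x^0+\R\mathbf e_j$. Where it is nonzero, $H$ is therefore locally constant along that line. Hence $\xi_j(x_j^0+t)=0$ for all small $t\in E$. These zeros accumulate at $x_j^0$, so all derivatives of $\xi_j$ vanish there.

The $d$ functionals $\xi\mapsto\xi_j^{(n)}(x_j^0)$, $0\le n<d$, thus vanish on $\mathfrak h$ and are linearly dependent on $\mathfrak g$. Writing $\partial$ for differentiation, we obtain a nonzero polynomial $P$ such that
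\[
(P(\partial)\xi_j)(x_j^0)=0\qquad\text{for all }\xi\in\mathfrak g.
\]
If $\xi\in\mathfrak g$, then $\xi(\cdot+sk)\in\mathfrak g$ for all small $s$, because $k\in L(H)$. Since $k_j\ne0$, it follows that $P(\partial)\xi_j=0$ near $x_j^0$. So $\mathfrak a$ consists of analytic germs and has finite dimension $m$.

The next argument is classical. The nonzero elements of $\mathfrak a$ have exactly $m$ distinct orders of vanishing at $x_j^0$. As $\mathfrak a$ is closed under $\partial=[1,\cdot\,]$, these orders are $0,\dots,m-1$. The bracket of germs of orders $n\ne n'$ has order $n+n'-1$. For $m\ge2$ this gives $2m-4\le m-1$, so $m\le3$.

The operator $\partial$ on $\mathfrak a$ has eigenvalue $0$. If $m\le2$, its characteristic polynomial is $t$ or $t(t-\lambda)$, and divides $t^3-\lambda^2t$ for some real $\lambda$. If $m=3$, there are brackets of orders $0$, $1$ and $2$, so brackets span $\mathfrak a$. Then $\partial=[1,\cdot\,]$ is a sum of commutators of operators and has trace zero. Its characteristic polynomial is therefore of the form $t^3-\kappa t$. In all cases, the Cayley--Hamilton theorem gives one $\kappa$ such that $\xi_j'''=\kappa\xi_j'$ for every $\xi\in\mathfrak g$.

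Apply this at $x_j^0$ to the fields \eqref{eq:field}. As $\rho$ is arbitrary, we obtain \eqref{eq:ode} in the sense of distributions. A continuous distributional solution of a linear equation with constant coefficients is a classical solution, so \eqref{eq:ode} holds.

\medskip\noindent\emph{Step III: other supports.}
Let $j$ be free with $k_j\ne0$, and choose $z,z'$ as in the definition of a free treatment. By Step~II, $H$ is locally constant along $\mathbf e_j$ at every point of $\cX_z$. The quantile maps are homeomorphisms acting on each coordinate separately. By invariance, the same therefore holds at every point of $\cX$, and $\mathbf e_j\in L(H)$.

Thus $k_j\mathbf e_j\in L(H)$ for every free $j$. Subtracting these vectors from $k$ leaves its projection onto the remaining block.

\medskip\noindent\emph{Step IV: full support.}
Subtract from $k$ all components $k_j\mathbf e_j$ for which $\mathbf e_j\in L(H)$. It suffices to treat the remainder, so we may assume that $\mathbf e_j\notin L(H)$ for every $j$ in $J=\{j:k_j\ne0\}$. Steps~I and~II apply with $\epsilon=\infty$ and $Q=\R^d$. For each $j\in J$, they give $u_j'''=\kappa_ju_j'$ on all of $\R$.

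The function $u_j$ is positive, and $\int1/u_j$ diverges at both ends of the line because $T_j$ maps $\R$ onto $\R$. No nonconstant polynomial of degree at most two has both properties. Nor does any nonconstant function $c_0+c_1e^{\omega t}+c_2e^{-\omega t}$. Hence
\[
u_j(t)=c_j+A_j\cos(\omega_jt+\theta_j),\qquad j\in J,
\]
with $\omega_j>0$ and possibly $A_j=0$.

Suppose that $A_j\ne0$ for some $j\in J$. Choose $\rho$ with $\int\rho=0$ and $\int\rho(s)e^{\mathrm i\omega_jk_js}\,ds\ne0$. Every component of $\xi^\rho$ is then zero or a sinusoid with mean zero, and the $j$th is not zero. The flow of $\xi^\rho$ exists for all time. Each coordinate either stays fixed or moves monotonically between two consecutive zeros of its sinusoid. The trajectory from $x$ therefore converges to a point $x^\infty$, and $H(x)=H(x^\infty)$.

If only $x_j$ varies, only $x_j^\infty$ varies, and it stays in the countable zero set of $\xi_j^\rho$. So $H$ takes countably many values on each line with direction $\mathbf e_j$. By continuity it is constant on each such line, contradicting $\mathbf e_j\notin L(H)$.

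Consequently, for all $z,z'$ and all $j\in J$, the map $T_j^{z,z'}$ is affine. Let $\Lambda^{z,z'}$ be the diagonal matrix of these slopes, acting on $\R^J\subseteq\R^d$. If $k'\in L(H)\cap\R^J$, then $T(x+tk')=T(x)+t\Lambda^{z,z'}k'$. Invariance gives $\Lambda^{z,z'}k'\in L(H)$. Hence $L(H)\cap\R^J$ is stable under every polynomial in the matrices $\Lambda^{z,z'}$. By Lagrange interpolation, these polynomials include the projections onto the joint eigenspaces. Those are the coordinate projections onto the intersections of the blocks with $J$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:structure} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Lemma~\ref{lem:compare} gives $\tilde g=g$ and the map $\Phi$. Let $U=L(\Phi)^\perp$ be its index space.

\medskip\noindent\emph{Step I: $U$ meets $W$ and $\tilde W$ trivially.}
The space $L(\Phi)$ is the intersection of the spaces $L(x\mapsto\Phi_x(e))$ over $e\in\R$. By Lemma~\ref{lem:split}, it is stable under the block projections. These projections are symmetric, so $U$ is stable too. Hence $U$ has a basis in which each vector is supported in one block.

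Any two of $f_x$, $\tilde f_x$ and $\Phi_x$ determine the third. The pairwise intersections of $L(f)$, $L(\tilde f)$ and $L(\Phi)$ therefore coincide. Taking orthogonal complements gives
\begin{equation}\label{eq:sums}
W+U=\tilde W+U=W+\tilde W.
\end{equation}
Put $s=\dim(W\cap U)$. Then $r+\dim U-s\le2r$, that is, $\dim U\le r+s$.

If $s\ge1$, there is a nonzero $w\in W\cap U$ whose first $s-1$ coefficients in the above basis vanish. It is a combination of at most $r+1$ basis vectors, so it involves at most $r+1$ blocks. This contradicts (S), and hence $W\cap U=\{0\}$.

Now \eqref{eq:sums} gives $\dim(\tilde W+U)=r+\dim U$. Since $\dim\tilde W\le r$, we obtain $\dim\tilde W=r$ and $\tilde W\cap U=\{0\}$. This proves (a), and shows that
\begin{equation}\label{eq:span}
L(f)+L(\Phi)=\R^d=L(\tilde f)+L(\Phi).
\end{equation}

\medskip\noindent\emph{Step II: the increments of $\Phi$ form a homomorphism.}
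By \eqref{eq:span}, there is a linear map $\Pi:\R^d\to L(\tilde f)$ with $y-\Pi y\in L(\Phi)$ for all $y$. Fix $x^0\in\cX$, and choose $\epsilon>0$ such that $\cX$ contains the ball of radius $(2+\|\Pi\|)\epsilon$ about $x^0$. For $\|x-x^0\|<\epsilon$ and $\|y\|<\epsilon$, we have $\Phi_{x+y}=\Phi_{x+\Pi y}$ and $\tilde f_{x+\Pi y}=\tilde f_x$. Therefore
\[
\Phi_x^{-1}\Phi_{x+y}=f_x^{-1}f_{x+\Pi y}.
\]
As a function of $x$ on the ball $\|x-x^0\|<\epsilon$, the left side is constant along $L(\Phi)$ and the right side is constant along $L(f)$. By \eqref{eq:span}, their common value $c(y)$ does not depend on $x$. For $y$, $y'$ and $y+y'$ of norm less than $\epsilon$, it follows that
\[
c(y+y')=\big(\Phi_{x^0}^{-1}\Phi_{x^0+y}\big)\big(\Phi_{x^0+y}^{-1}\Phi_{x^0+y+y'}\big)=c(y)c(y').
\]
So $c$ extends uniquely to a continuous homomorphism $\chi:\R^d\to\Gamma$, given by $\chi(y)=c(y/n)^n$ for any sufficiently large $n$.

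The homomorphisms obtained from nearby base points agree near $0$, and hence everywhere. As $\cX$ is connected, $\chi$ does not depend on $x^0$. The map $x\mapsto\Phi_x\chi(-x)$ is then locally constant, so it equals some $\phi\in\Gamma$ throughout $\cX$. Thus $\Phi_x=\phi\chi(x)$. Invariance of $\Phi$ gives $\chi(\Delta)=\id$ almost surely, proving (b).

\medskip\noindent\emph{Step III: a nontrivial $\chi$.}
An increasing homeomorphism of $\R$ of finite order is the identity. Hence $\chi(y)=\id$ implies $\chi(y/n)=\id$ for all $n\ge1$. The kernel of $\chi$ is thus a closed subgroup stable under division by positive integers, so it is a linear subspace. If $\chi$ is nontrivial, this subspace is proper and contains $\Delta$ almost surely. Then (R) fails.

Moreover, $\chi$ is trivial on $L(\Phi)$. By \eqref{eq:span}, there is then some $a\in L(\tilde f)$ with $\chi(a)\ne\id$. Whenever $[x,x+ta]\subseteq\cX$,
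\[
f_{x+ta}=\tilde f_x\,\phi\,\chi(x)\chi(ta)=f_x\,\chi(ta).
\]
So $a$ is an additive direction, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (R) holds or that $f$ has no additive direction. By Proposition~\ref{prop:structure}, $\Phi$ is constant for every competing model. Lemma~\ref{lem:compare} gives identifiability.

Conversely, let $a$ be an additive direction with homomorphism $\psi$, and let $b\ne0$ satisfy $b^\top\Delta=0$ almost surely. Rescale $b$ so that $1+b^\top a\ne0$. By continuity, $b^\top g(z,v)$ does not depend on $z$ for $v\in\cV$. Fix $z_0\in\cZ$, keep the first stage, and define
\[
\tilde f_x=f_x\,\psi_{b^\top x},\qquad \tilde\eta=\psi_{-b^\top g(z_0,V)}(\eta).
\]
This model satisfies (M1)--(M3) and produces the same $(Z,X,Y)$.

For $k\in L(f)$, put $s(k)=-b^\top k/(1+b^\top a)$ and $k'=k+s(k)a$. Then $s(k)+b^\top k'=0$, so for small $t$,
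\[
\tilde f_{x+tk'}=f_x\,\psi_{ts(k)}\,\psi_{b^\top x+tb^\top k'}=\tilde f_x.
\]
Thus $k'\in L(\tilde f)$. Since $\psi$ is nontrivial, it is constant on no interval, and so $a\notin L(f)$. The linear map $k\mapsto k'$ is therefore injective on $L(f)$. Hence $\dim L(\tilde f)\ge d-r$, and the new model belongs to $\cM_r$. Finally, $\Phi_x=\psi_{-b^\top x}$ is not constant on the open set $\cX$. By Lemma~\ref{lem:compare}, the interventional distributions differ.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Proposition~\ref{prop:single}}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We first show that the first-stage conditions in (a) imply (R), for any $d$. If $b^\top\Delta=0$ almost surely, continuity gives
\[
\sum_jb_j\big(g_j(z',v_j)-g_j(z,v_j)\big)=0\qquad\text{on }\cZ^2\times\cV.
\]
The projection of $\cV$ onto each axis is an interval of Gaussian measure one, so it is $\R$. Differentiating in $v_j$ shows that, if $b_j\ne0$, all quantile maps of treatment $j$ are translations. All treatments with this property lie in one block. Hence at most one $b_j$ is nonzero. If one were, the display would show that $g_j$ does not depend on $z$. So $b=0$.

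(a) By the condition on the minors, a nonzero $w\in W$ has at most $r-1$ zero entries. It has at least $d-r+1\ge r+2$ nonzero entries, so (S) holds. Theorem~\ref{thm:main} applies.

(b) The matrix $S$ of Example~\ref{ex:fail} has rank $2m$, where $m=\lfloor d/2\rfloor$. Let the columns of $N\in\R^{d\times(d-r)}$ be a basis of $W^\perp$. The polynomial $\det(N^\top SN)$ is not identically zero: since $d-r\le2m$, the columns can be chosen as orthonormal eigenvectors of $S$ with nonzero eigenvalues. Thus $N^\top SN$ is invertible for almost every $W$. For such $W$, put
\[
S_2=SN(N^\top SN)^{-1}N^\top S,\qquad S_1=S-S_2,
\]
with $S_2=0$ if $d=r$. The matrix $S_1$ is symmetric and $S_1N=0$, so its range lies in $W$. Its rank is at least $2m-(d-r)$.

Let $R$ be the orthogonal projection onto the orthogonal complement of this range within $W$. Then $\operatorname{rank}R\le d-2m$, and $A=S_1+R$ is symmetric with range $W$. Moreover,
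\[
\operatorname{rank}(A-S)=\operatorname{rank}(R-S_2)\le(d-2m)+(d-r)\le r,
\]
because $d\le2r$, and $d\le2r-1$ when $d$ is odd. Take $\eta\sim N(0,1)$ independent of $(Z,V)$. The two representations
\[
Y=X^\top AX+\eta=X^\top(A-S)X+(\eta+V^\top SV)
\]
define models in $\cM_r$, and the first has index space $W$. Here $\Phi_x(e)=e+x^\top Sx$ is not constant in $x$. By Lemma~\ref{lem:compare}, their interventional distributions differ.

For the last assertion, take $d=2r$ in (b). Condition (R) holds, and for almost every $W$ each nonzero $w\in W$ involves at least $d-r+1=r+1$ blocks.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The factors $\lambda_j$ are distinct and differ from $1$. So the blocks are single treatments, and (R) holds by the preceding proof. The index space is spanned by $\beta$, so (S) holds with $r=1$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof for the pre-additive noise model class}\label{app:pre}

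\begin{proof}[Proof of Theorem~\ref{thm:pre}]
\emph{Step I: a translation equation.}
Let a second model in $\cM^{\mathrm{pre}}$ induce the same law of $(Z,X,Y)$. Replace $h$ and $\tilde h$ by their left-continuous versions. This changes at most countably many values, so by (M3) it changes no observational or interventional law.

In both models, $V_j$ is almost surely the Gaussian quantile of $F_{X_j\mid Z}(X_j\mid Z)$. The law of $(Z,V,X,Y)$ is therefore the same. Comparing conditional quantiles gives, for almost every $(z,v)$ and with $x=g(z,v)$,
\[
h(\beta^\top x+e)=\tilde h\big(\tilde\beta^\top x+\tilde G_v^{-1}G_v(e)\big)\qquad\text{for all }e\in\R.
\]
Hence $\phi=\tilde h^{-1}h$ is well defined, belongs to $\Gamma$, and satisfies
\begin{equation}\label{eq:pre1}
\phi(\beta^\top x+e)-\tilde\beta^\top x=\tilde G_v^{-1}G_v(e).
\end{equation}
The right side does not involve $z$. Thus $\Delta$ lies almost surely in the additive group
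\[
D=\{\delta\in\R^d:\phi(t+\beta^\top\delta)=\phi(t)+\tilde\beta^\top\delta\text{ for all }t\in\R\}.
\]

\medskip\noindent\emph{Step II: sufficiency.}
By (L), some $\delta\in D$ has $\beta^\top\delta\ne0$. For any such $\delta$, iteration and monotonicity give $\phi(t)/t\to\tilde\beta^\top\delta/\beta^\top\delta$ as $t\to\infty$. This ratio is therefore a constant $c>0$. If $\delta\in D$ and $\beta^\top\delta=0$, then $\tilde\beta^\top\delta=0$. Hence $(\tilde\beta-c\beta)^\top\Delta=0$ almost surely, and (R) gives $\tilde\beta=c\beta$.

The periods of the continuous function $\phi(t)-ct$ form a closed subgroup of $\R$ that contains $\beta^\top\Delta$ almost surely. By (L), this subgroup is $\R$, so $\phi(t)=ct+c_0$. Equation \eqref{eq:pre1} now reads $G_v=\tilde G_v\phi$. Integrating over $v$ gives $\tilde\eta\eqd\phi(\eta)$. For every $x\in\R^d$,
\[
\tilde h(\tilde\beta^\top x+\tilde\eta)\eqd\tilde h\big(\phi(\beta^\top x+\eta)\big)=h(\beta^\top x+\eta).
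\]

\medskip\noindent\emph{Step III: necessity.}
Suppose that $b^\top\Delta=0$ almost surely with $b\ne0$, scaled so that $\beta+b\ne0$. By Fubini's theorem, there is $z_0$ with $b^\top X=b^\top g(z_0,V)$ almost surely. Keep $h$, and put $\tilde\beta=\beta+b$ and $\tilde\eta=\eta-b^\top g(z_0,V)$. This model lies in $\cM^{\mathrm{pre}}$ and gives the same data. The interventional distributions agree at $x$ only if $b^\top x+\tilde\eta\eqd\eta$. This confines $x$ to one hyperplane, which cannot contain $\supp(X)$.

Suppose instead that $\beta^\top\Delta\in p\mathbb Z$ almost surely for some $p>0$. Choose $z_0$ with $\beta^\top(X-g(z_0,V))\in p\mathbb Z$ almost surely, and define
\[
\phi(t)=t+\frac{p}{4\pi}\sin\frac{2\pi t}{p},\qquad \phi_u(e)=\phi(u+e)-u.
\]
These maps belong to $\Gamma$, and $\phi_u=\phi_{u'}$ exactly when $u-u'\in p\mathbb Z$. Keep $\beta$, and put $\tilde h=h\phi^{-1}$ and $\tilde\eta=\phi_{\beta^\top g(z_0,V)}(\eta)$. This model also lies in $\cM^{\mathrm{pre}}$ and gives the same data.

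The interventional distributions agree at $x$ only if $\phi_{\beta^\top x}(\eta)\eqd\tilde\eta$. This means $\phi_{\beta^\top x}=\tilde G^{-1}G$, where $G$ and $\tilde G$ are the marginal distribution functions of $\eta$ and $\tilde\eta$. It confines $\beta^\top x$ to one coset of $p\mathbb Z$, and hence $x$ to countably many hyperplanes. Their union has probability zero under the law of $X$, so it cannot contain $\supp(X)$.
\end{proof}

\end{document}
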